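# One Quantization Level per Attack Parameter: Guaranteed Cramér–Rao Degradation of Spoofing Attacks Against Locally Optimized Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation from quantized sensor data is studied under a spoofing attack with $D$ unknown parameters. We ask how much degradation of the Cramér–Rao bound (CRB) the dimension of an attack can guarantee against every quantizer. The analysis is at a fixed operating point, for i.i.d. samples with square-integrable scores and arbitrary quantization regions. For a scalar desired parameter, we show that fixed quantizers with $D$ additional levels, counted over the whole attacked group, come arbitrarily close to or exceed the information of any time-varying quantizers of the original sizes. The number $D$ cannot be reduced. We then consider one sensor with $R$ levels and attacks that leave its unquantized CRB unchanged. If the score is unbounded and has a finite moment of order above two, the attacker can guarantee an arbitrarily large degradation exactly when $D\ge R-1$. If the score also has a density, the largest guaranteed factor is $1+(C+o(1))/(R-D)^2$ as $R-D\to\infty$, uniformly in $D$, where $C$ is the constant for an unattacked sensor. For bounded scores, the supremum over all dimensions is finite and is determined exactly. The threshold is extended to vector parameters.

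## I. Introduction

Zhang, Blum, Kaplan and Lu [1] observed that quantization helps a spoofer. The output distribution of an $R$-level quantizer has $R-1$ degrees of freedom, and an attack with enough unknown parameters can occupy all of them. The data may then be useless although the analog measurements were informative.

In the model of [1], however, the quantization regions are arbitrary and the attacker does not know them. A degradation that the attacker can guarantee must therefore hold for the quantizer best suited to resist the attack. This paper asks how many quantization levels an attack parameter is then worth. The answer is at most one. For unbounded scores, suitable attacks do take one level per parameter.

### A. System and Adversary Models

Consider a group of $N$ sensors that share an attack parameter $\boldsymbol\tau\in\mathbb R^D$. The desired parameter $\theta$ is scalar, except in Section IV-D. Sensor $j$ takes $K_j$ i.i.d. real measurements with after-attack pdf $g_j(x|\theta,\boldsymbol\tau)$, and different sensors are independent. As in [1], the fusion center (FC) knows the group and the functional forms $g_j$. An $R$-level quantizer is a partition of $\mathbb R$ into at most $R$ Borel sets.

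All expectations and derivatives are taken at the true parameter value, called the operating point.

**Assumption 1.** There are square-integrable scores $s_j(x)\in\mathbb R$ and $\mathbf t_j(x)\in\mathbb R^D$ such that the probability of each Borel set $A$ is differentiable at the operating point, with derivatives $\mathbb E[s_j1_A]$ in $\theta$ and $\mathbb E[\mathbf t_j1_A]$ in $\boldsymbol\tau$.

In particular, the scores have mean zero.

### B. Performance Metric

Let $\|\cdot\|$ denote the $L^2$ norm, and put $s_{j,\mathbf b}=s_j-\mathbf b^T\mathbf t_j$. With quantizers $Q=(Q_1,\dots,Q_N)$, the group contributes

$$J(Q)=\min_{\mathbf b\in\mathbb R^D}\sum_{j}K_j\big\|\mathbb E[s_{j,\mathbf b}\mid Q_j]\big\|^2 \tag{1}$$

to the reciprocal of the CRB for $\theta$. This is the Schur complement of the attack block of the Fisher information matrix (FIM), with a pseudoinverse if that block is singular [3].

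In [1], a singular attack block is taken to make the group useless. This does not follow, since adding a redundant attack parameter makes the block singular without changing (1). We work with (1) throughout.

For one sensor and one sample, let $s^*$ be the component of $s$ orthogonal to the span of the entries of $\mathbf t$. The unquantized information is $J_\infty=\|s^*\|^2$. When $J_\infty>0$, put $Z=s^*/\|s^*\|$.

**Definition 1 (Guaranteed degradation).** For an attack with $J_\infty>0$, let $\kappa_R=J_\infty/\sup_QJ(Q)$, where $Q$ ranges over all $R$-level quantizers.

The following class of attacks isolates the effect of quantization.

**Definition 2 (Orthogonal attack).** Fix a reference model $f(x|\theta)$ with score $s\neq0$. It is the model the FC would use if $\boldsymbol\tau$ were revealed. Take the true $\boldsymbol\tau$ as the origin. An attack is *orthogonal* if $g(x|\theta,\mathbf 0)=f(x|\theta)$ and $\mathbb E[s\mathbf t]=\mathbf 0$. Let $V(D,R)$ be the supremum of $\kappa_R$ over orthogonal attacks of dimension $D$.

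An orthogonal attack leaves the unquantized CRB unchanged, and it has $Z=s/\|s\|$.

### C. Summary of Results and Main Contributions

Theorem 1 is a minimax theorem. For every attack, the maximization over quantizers can be moved inside the minimum in (1) at a total cost of $D$ levels. Corollary 1 shows that $D-1$ levels do not suffice.

For one sensor with unbounded $Z$, Theorem 2 determines $V(D,R)$ to within one level. Let $F$ be the distribution function of $Z$, and put

$$\Lambda=\int_{\mathbb R}\sqrt{F(z)(1-F(z))}\,dz .$$

This integral is finite if $Z$ has a finite moment of order above two. For $D\ge1$ and $R\ge2$, Theorem 3 gives three regimes.

| Normalized score $Z$ | Largest guaranteed degradation |
|---|---|
| Bounded | $\sup_DV(D,R)$ is finite and equals one plus the squared dual quantization error of $Z$ |
| Unbounded, $\Lambda<\infty$ | $V(D,R)\le\Lambda^2$ if $D\le R-2$, and $V(D,R)=\infty$ otherwise |
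| $\Lambda=\infty$ | $V(D,R)=\infty$ |

Theorem 4 gives the sharp asymptotics under a density and moment assumption. Theorem 5 extends the threshold in the second row to vector parameters.

### D. Related Work

The closest works are [1] and its companion [2]. They give dimension counts that force a singular FIM, and [2] also treats nonidentifiability. They do not bound the information retained by the best quantizer on either side of the count.

Without nuisance parameters, the best quantizer is a least-squares quantizer of the score [4]. Its high-resolution behavior is studied in [5]. The bounds of [6] concern the trace of the quantized FIM, which does not bound the Schur complement (1) from below. A binary measurement insensitive to nuisance directions was recently constructed for quantum Hamiltonian estimation [7].

For one sensor, a convexity argument in the style of Elfving [8] would mix $D+1$ quantizers and so use $(D+1)R$ levels. Theorem 1 reduces this to the optimal $R+D$. Its proof uses the Monge property of scalar quantization [9], lattice arguments as in [10], and the skeleton-by-skeleton method of Michael [11]. To our knowledge, the contraction in Lemma 2 and the resulting level count are new.

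Dual quantization is due to Pagès and Wilbertz [12]. Unbiased quantization with shared randomness, including subtractive dithering, is treated in [13], [14]. The one-bit bound $\pi^2/64-1/12$ quoted in [14, Sec. 4.2] corresponds to $\Lambda^2$ for the uniform law. We use these established quantities to evaluate the attack problem.

### E. Notation and Organization

A variable is *$R$-valued* if it takes at most $R$ values. For $y\in L^2$, let $e_R(y)=\inf\|y-h\|$ over $R$-valued $h$. Orthogonal projection gives

$$I_R(y):=\|y\|^2-e_R(y)^2=\sup_Q\|\mathbb E[y\mid Q]\|^2=\sup_{h\neq0}\frac{(\mathbb E[hy])^2}{\mathbb E h^2}, \tag{2}$$

where $Q$ has $R$ levels and $h$ is $R$-valued. The function $e_R$ is 1-Lipschitz. Taking $h$ to be the sign of $y$ shows that $I_R(y)\ge(\mathbb E|y|)^2$ for $R\ge2$.

The set of nondecreasing real $n$-tuples, called codebooks, is $\mathcal C_n$. The codebook $c\oplus a$ is obtained by inserting $a$ into $c$. Order, minimum $\wedge$ and maximum $\vee$ are coordinatewise.

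Section II constructs the attacks. Section III proves the minimax theorem, and Section IV evaluates $V(D,R)$. Section V gives numerical values, and Section VI concludes.

## II. Illustrative Example of an Orthogonal Spoofing Attack

For one sensor, (1) is the squared distance from $\mathbb E[s\mid Q]$ to the span of the entries of $\mathbb E[\mathbf t\mid Q]$. It therefore equals the supremum of $(\mathbb E[hs])^2/\mathbb Eh^2$ over functions $h$ of the quantizer output with $\mathbb E[h\mathbf t]=\mathbf 0$. For such $h$ we have $\mathbb E[hs]=\sqrt{J_\infty}\,\mathbb E[hZ]$. Centering and rescaling $h$ gives

$$\kappa_R=\inf\{\mathbb Eh^2:\ h\text{ is }R\text{-valued},\ \mathbb Eh=0,\ \mathbb E[hZ]=1,\ \mathbb E[h\mathbf t]=\mathbf 0\}. \tag{3}$$

The infimum of the empty set is $\infty$.

Let $\boldsymbol\phi=(\phi_1,\dots,\phi_D)^T$ be bounded. For small $\boldsymbol\tau$, define

$$g(x|\theta,\boldsymbol\tau)=f(x|\theta')\big[1+\boldsymbol\tau^T(\boldsymbol\phi(x)-\mathbb E_{\theta'}\boldsymbol\phi)\big],\qquad \theta'=\theta-\frac{\boldsymbol\tau^T\mathbb E[\boldsymbol\phi s]}{\mathbb Es^2}. \tag{4}$$

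This is a pdf. It satisfies Assumption 1 with $\mathbf t=\boldsymbol\phi-\mathbb E\boldsymbol\phi-\mathbb E[\boldsymbol\phi Z]Z$, so the attack is orthogonal. We write $\kappa_R(\boldsymbol\phi)$ for its degradation. Given the other constraints in (3), the last one becomes

$$\mathbb E[h\boldsymbol\phi]=\mathbb E[Z\boldsymbol\phi]. \tag{5}$$

For example, let $f$ be Gaussian with mean $\theta$, and let $\phi_i$ indicate a distant tail interval $A_i$. The parameter $\tau_i$ changes the probability of $A_i$ and adds a compensating offset. To first order, the sample mean is unaffected. By (5), however, the reconstruction values of a quantizer must average to $\mathbb E[Z\mid A_i]$ on each $A_i$. Lemma 5 shows that this uses up one level per interval when the intervals lie at very different scales.

## III. The Cost of an Attack Parameter

### A. Randomized Quantizers

A randomized $R$-valued $h$ takes the value $c_r$ with conditional probability $\pi_r(x)$. We use the purification theorem of Dvoretzky, Wald and Wolfowitz.

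**Lemma 1** ([15]). On an atomless probability space, let $\pi_1,\dots,\pi_R\ge0$ be measurable with sum one, and let $y_1,\dots,y_k$ be integrable. There is a measurable partition $A_1,\dots,A_R$ with $\mathbb E[y_l1_{A_r}]=\mathbb E[y_l\pi_r]$ for all $l$ and $r$.

Our measurements have pdfs, so the lemma applies. A randomized $h$ can thus be made deterministic while preserving its law and its correlations with the scores. In particular, allowing randomized $h$ changes neither (2) nor (3).

### B. Contraction With One Spare Level

The codebooks with distortion below a given value can form a disconnected set. We show that one spare level removes every topological obstruction of this kind.

**Lemma 2.** Let $y$ be bounded, let $\mathcal E(c)=\mathbb E\min_i(y-c_i)^2$, and let $\mathcal K\subset\mathcal C_n$ be compact. There is a continuous map $H:\mathcal K\times[0,1]\to\mathcal C_{n+1}$ such that $H(c,0)=c\oplus0$, the map $H(\cdot,1)$ is constant, and $\mathcal E(H(c,u))\le\mathcal E(c)$ for all $c$ and $u$.

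*Proof.* Choose $L>0$ that bounds $|y|$ and the moduli of all entries of codebooks in $\mathcal K$. Put $M=5L$. We use codebooks with entries in $[-M,M]$, set $c_0=-M$ and $c_{n+1}=M$, and define $\hat{\mathcal E}(c)=\mathcal E(-M,c,M)$.

For $c\in\mathcal K$ we have $\hat{\mathcal E}(c)\le\mathcal E(c)\le4L^2$. Any $c'$ with $\hat{\mathcal E}(c')\le4L^2$ has an entry in $[-3L,3L]$. That entry is at least as close to $y$ as $\pm M$ are, so $\mathcal E(c')=\hat{\mathcal E}(c')$. It therefore suffices to prove the lemma for $\hat{\mathcal E}$.

*Step 1: the Monge inequality.* We have

$$\hat{\mathcal E}(c)=\sum_{i=0}^nw(c_i,c_{i+1}),\qquad w(a,z)=\mathbb E\min\{(y-a)_+^2,(z-y)_+^2\}.$$

The first argument of the minimum is nonincreasing in $a$, and the second is nondecreasing in $z$. Since the minimum is supermodular,

$$w(a,z)+w(a',z')\le w(a,z')+w(a',z)\qquad(a\le a',\ z\le z'). \tag{6}$$

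Applying (6) term by term to codebooks of equal length gives

$$\hat{\mathcal E}(c\wedge c')+\hat{\mathcal E}(c\vee c')\le\hat{\mathcal E}(c)+\hat{\mathcal E}(c'). \tag{7}$$

*Step 2: optimal codebooks interlace.* By (7), the compact set of minimizers of length $k$ is closed under $\wedge$. Let $p^k$ be its least element, with $p^0$ empty. Then

$$(-M,p^k)\le p^{k+1}\le(p^k,M). \tag{8}$$

To see this, apply (7) to $(-M,p^k)$ and $p^{k+1}$. Their minimum begins with $-M$, so it costs at least $\hat{\mathcal E}(p^k)$. Their maximum costs at least $\hat{\mathcal E}(p^{k+1})$. Both bounds must be equalities, and the first inequality in (8) follows because $p^k$ is least. The same argument shows that $(p^k,M)\wedge p^{k+1}$ is a minimizer of length $k+1$, which gives the second inequality.

For $0\le k\le n$, let $q^k$ consist of $n-k$ copies of $-M$ followed by $p^k$. For any codebook $\gamma$ of length $n$, the codebook $\gamma\wedge q^k$ has at most $k$ entries other than $-M$. It therefore costs at least as much as $q^k$, and (7) yields

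$$\hat{\mathcal E}(\gamma\vee q^k)\le\hat{\mathcal E}(\gamma). \tag{9}$$

*Step 3: one sweep.* Fix $k<n$, and put $\alpha=c\vee q^k$ and $\beta=c\vee q^{k+1}$. By (8), $\alpha_i\le\beta_i\le\alpha_{i+1}$. For $i=n+1,n,\dots,1$ in turn, let $a$ decrease linearly from $\alpha_i$ to $\beta_{i-1}$, and use the codebook

$$\zeta=(\alpha_1,\dots,\alpha_{i-1},a,\beta_i,\dots,\beta_n).$$

Consecutive segments agree at their endpoints. They form a path from $\alpha\oplus M$ to $\beta\oplus(-M)$ that depends continuously on $c$.

Put $\gamma=(\beta_1,\dots,\beta_{i-1},\alpha_i,\dots,\alpha_n)$ and $T=\sum_{l=i}^n[w(\beta_l,\beta_{l+1})-w(\alpha_l,\alpha_{l+1})]$. By (6),

$$
\begin{aligned}
\hat{\mathcal E}(\zeta)-\hat{\mathcal E}(\alpha\oplus a)&=w(a,\beta_i)-w(a,\alpha_i)+T\\
&\le w(\beta_{i-1},\beta_i)-w(\beta_{i-1},\alpha_i)+T\\
&=\hat{\mathcal E}(\beta)-\hat{\mathcal E}(\gamma).
\end{aligned}
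$$

Since $\alpha\le\gamma\le\beta$, we have $\gamma\vee q^{k+1}=\beta$. The last difference is therefore nonpositive by (9). Hence

$$\hat{\mathcal E}(\zeta)\le\hat{\mathcal E}(\alpha\oplus a)\le\hat{\mathcal E}(\alpha)\le\hat{\mathcal E}(c).$$

*Step 4: concatenation.* Before and between sweeps, move the spare entry linearly to its required starting position. Wherever it lies, the cost is at most that of the other $n$ entries. The sweeps for $k=0,\dots,n-1$ then take $c$ to $c\vee p^n$.

Step 3 and (9) used only the optimality and interlacing of the $p^k$. Both properties are preserved by reflecting the line. The reflected sweeps take any codebook $c'$ to $c'\wedge p^n$ with the same cost bound. They therefore take $c\vee p^n$ to the constant $p^n$. ∎

We now use the contraction to choose good quantizers continuously in $\mathbf b$. Fix one sensor. An *$n$-scheme* is a triple $(c,\mu,v)\in\mathcal C_n\times L^2\times\mathbb R$ for which some randomized $h$, with values among the entries of $c$, has $\mathbb E[h\mid x]=\mu$ and $\mathbb Eh^2=v$.

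Let $\mathcal S_n$ be the space of $n$-schemes. We embed it in $\mathcal S_{n+1}$ by $c\mapsto c\oplus0$. For fixed $c$, the feasible pairs $(\mu,v)$ form a convex set. For any $y\in L^2$, the quantity $\|y-h\|^2=\mathbb Ey^2-2\mathbb E[\mu y]+v$ is affine on this set.

**Lemma 3.** Let $B\subset\mathbb R^D$ be a cube made of cells of the grid $\eta\mathbb Z^D$, and let $B_k$ be the union of the grid faces in $B$ of dimension at most $k$. Let $\delta>0$, and suppose that $\|s_{\mathbf b}-s_{\mathbf b'}\|\le\delta$ within each cell. There are continuous maps $\sigma_k:B_k\to\mathcal S_{R+k}$ for $0\le k\le D$, each extending the preceding one, such that the scheme $\sigma_k(\mathbf b)$ satisfies

$$\|s_{\mathbf b}-h\|\le e_R(s_{\mathbf b})+(8k+1)\delta. \tag{10}$$

*Proof.* At each vertex, choose an $R$-valued $h$ within $\delta$ of optimal.

Suppose that $\sigma_{k-1}$ is defined, and consider a $k$-dimensional face. Choose a bounded $y$ with an atomless law that is within $2\delta$ of every $s_{\mathbf b}$ on this face. A simple function plus a small multiple of $\arctan x$ will do. On the boundary of the face,

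$$\|y-h\|\le e_R(y)+(8k-3)\delta. \tag{11}$$

Let $\nu(c)$ be the scheme that rounds $y$ to the nearest entry of $c$. Ties between distinct entries have probability zero, so $\nu$ is continuous by bounded convergence.

First deform each boundary scheme linearly to $\nu(c\oplus0)$, keeping the codebook $c\oplus 0$ fixed. Then follow $\nu(H(c,u))$, with $H$ from Lemma 2. This contracts the boundary map to a point in $\mathcal S_{R+k}$ and preserves (11). The face is a cone over its boundary, so the contraction defines a continuous extension to the face. Replacing $y$ by $s_{\mathbf b}$ in (11) costs at most $4\delta$, which gives (10). ∎

### C. The Minimax Theorem

Fix level counts $R_j\ge2$, and define

$$\Psi(\mathbf b)=\sum_jK_jI_{R_j}(s_{j,\mathbf b}),\qquad \bar J=\inf_{\mathbf b}\Psi(\mathbf b).$$

By (1) and (2), no design with $R_j$ levels at sensor $j$ has information above $\bar J$. This remains true if every sample has its own quantizer.

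**Theorem 1.** Under Assumption 1, there are integers $d_j\ge0$ with $\sum_jd_j\le D$ such that

$$\sup\{J(Q):Q_j\text{ has }R_j+d_j\text{ levels}\}\ \ge\ \bar J .$$

Here each sensor uses one deterministic quantizer for all its samples.

*Proof.* After discarding redundant attack parameters, we may assume that no $\mathbf b\ne\mathbf 0$ has $\mathbf b^T\mathbf t_j=0$ almost surely for every $j$. The case $D=0$ is immediate, so let $D\ge1$.

Since $\Psi(\mathbf b)\ge\sum_jK_j(\mathbb E|s_{j,\mathbf b}|)^2$, the function $\Psi$ tends to infinity with $|\mathbf b|$. Choose $\rho$ such that $\Psi(\mathbf b)>1+\sum_jK_j\|s_j\|^2$ when $|\mathbf b|=\rho$. Fix $0<\epsilon<1$. Apply Lemma 3 to each sensor, on a common grid and a cube containing the ball $|\mathbf b|\le\rho$. Denote the resulting maps by $\sigma_{j,k}$.

To share the spare levels among the sensors, we use a standard cellular approximation of the diagonal. Write $b_l=\eta(n_l+\xi_l)$ with $n_l\in\mathbb Z$ and $0\le\xi_l<1$, and set

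$$b_l^{(j)}=\eta\big(n_l+\min\{1,(N\xi_l-j+1)_+\}\big).$$

The point $\mathbf b^{(j)}$ is continuous in $\mathbf b$ and lies in the same closed cell. For each $l$, at most one $j$ has $b_l^{(j)}\notin\eta\mathbb Z$. Hence $\mathbf b^{(j)}\in B_{d_j}$ for integers $d_j=d_j(\mathbf b)$ with $\sum_jd_j\le D$.

Give sensor $j$ the scheme $\sigma_{j,D}(\mathbf b^{(j)})$. Because $\sigma_{j,D}$ extends $\sigma_{j,d_j}$, this scheme is realized by an $(R_j+d_j)$-valued $h_j$. By (10),

$$\|s_{j,\mathbf b}-h_j\|\le e_{R_j}(s_{j,\mathbf b})+(8D+3)\delta .$$

The norms $\|s_{j,\mathbf b}\|$ are bounded on the ball. If $\delta$ is small enough, then throughout the ball

$$\sum_jK_j\big(2\mathbb E[h_js_{j,\mathbf b}]-\mathbb Eh_j^2\big)\ge\Psi(\mathbf b)-\epsilon. \tag{12}$$

The vector field $\boldsymbol\Gamma(\mathbf b)=\sum_jK_j\mathbb E[h_j\mathbf t_j]$ is continuous. Since $2\mathbb E[h_js_j]-\mathbb Eh_j^2\le\|s_j\|^2$, inequality (12) gives

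$$-2\mathbf b^T\boldsymbol\Gamma(\mathbf b)\ge\Psi(\mathbf b)-\epsilon-\sum_jK_j\|s_j\|^2>0\qquad(|\mathbf b|=\rho).$$

By Brouwer's theorem, $\boldsymbol\Gamma$ vanishes at some point of the ball.

Take the $h_j$ at that point and purify them by Lemma 1, obtaining quantizers $Q_j$. Since $\boldsymbol\Gamma=\mathbf 0$, the left side of (12) is unchanged when $s_{j,\mathbf b}$ is replaced by $s_{j,\mathbf b'}$ with these $h_j$ held fixed. Thus, for every $\mathbf b'$,

$$\sum_jK_j\|\mathbb E[s_{j,\mathbf b'}\mid Q_j]\|^2\ge\sum_jK_j\big(2\mathbb E[h_js_{j,\mathbf b'}]-\mathbb Eh_j^2\big)\ge\bar J-\epsilon .$$

So $J(Q)\ge\bar J-\epsilon$. There are finitely many possible allocations $(d_j)$, and one of them occurs for arbitrarily small $\epsilon$. ∎

Theorem 1 holds for every functional form of the attack. It also applies to one coordinate of a desired vector of dimension $D_\theta$. The other coordinates then join the attack parameters, and $D$ becomes $D+D_\theta-1$.

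## IV. The Largest Guaranteed Degradation

This section concerns one sensor.

### A. Bounds Within One Level

We first show that a parameter can remove a level when $Z$ is unbounded.

**Lemma 4.** Let $h_n$ be $R$-valued functions with $\mathbb E|h_n|^2\le C_0$. Along a subsequence, $h_n$ converges weakly in $L^2$ to $\mathbb E[h\mid x]$, where $h$ is randomized, $R$-valued, and satisfies $\mathbb E|h|^2\le C_0$. If $\|h_n\|_\infty\to\infty$, then $h$ can be taken $(R-1)$-valued.

*Proof.* Write $h_n=\sum_rc_{n,r}1_{A_{n,r}}$ over a partition. Pass to a subsequence along which each $1_{A_{n,r}}$ has a weak limit $\pi_r$, and each $c_{n,r}$ either converges to some $c_r$ or tends to infinity in modulus.

For a divergent index, $\Pr(A_{n,r})\le C_0/|c_{n,r}|^2\to0$, so $\pi_r=0$. Its term also tends weakly to zero, because

$$|\mathbb E[c_{n,r}1_{A_{n,r}}y]|\le\sqrt{C_0}\,\|y1_{A_{n,r}}\|\to0\qquad(y\in L^2).$$

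The remaining $\pi_r$ are nonnegative and sum to one. Let $h=c_r$ with conditional probability $\pi_r(x)$. This $h$ has the stated weak limit and moment bound. If $\|h_n\|_\infty\to\infty$, at least one index diverges. ∎

**Lemma 5.** Let $A_n$ be events of positive probability with $|\mathbb E[Z\mid A_n]|\to\infty$. For every bounded $\boldsymbol\phi$, possibly empty, and every $R\ge1$,

$$\liminf_n\kappa_{R+1}(\boldsymbol\phi,1_{A_n})\ge\kappa_R(\boldsymbol\phi).$$

*Proof.* Let $C_0$ be finite and greater than the left side. Along a subsequence, choose feasible $h_n$ in (3) with $\mathbb Eh_n^2\le C_0$. By (5), $\mathbb E[h_n\mid A_n]=\mathbb E[Z\mid A_n]$, so $\|h_n\|_\infty\to\infty$. Lemma 4 gives a randomized $R$-valued $h$ with $\mathbb Eh^2\le C_0$. The constraints involving $1$, $Z$ and $\boldsymbol\phi$ pass to the weak limit. Hence $\kappa_R(\boldsymbol\phi)\le C_0$. ∎

For $m\ge2$, define the nonincreasing sequence

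$$U_m=\sup\left\{\frac{(\mathbb E[yZ])^2}{I_m(y)}:\ y\in L^2,\ \mathbb Ey=0,\ y\ne0\right\}. \tag{13}$$

**Theorem 2.** Let $m=R-D$.

(a) If $m\ge2$, every attack of dimension $D$ with $J_\infty>0$ satisfies $\kappa_R\le U_m$.

(b) Suppose that the reference model has unbounded $Z$. Then $V(D,R)=\infty$ if $m\le1$. If $m\ge2$ and $D\ge1$, then

$$\max\{1/I_m(Z),\,U_{m+1}\}\le V(D,R)\le U_m. \tag{14}$$

*Proof.* Every $s_{\mathbf b}$ has $\mathbb E[s_{\mathbf b}Z]=\sqrt{J_\infty}$. Hence $I_m(s_{\mathbf b})\ge J_\infty/U_m$, and Theorem 1 proves (a).

For (b), the absence of attack parameters gives $\kappa_m=1/I_m(Z)$, which is infinite for $m=1$. Since $Z$ is unbounded, Lemma 5 applies with $A_n=\{Z>n\}$ or with $A_n=\{Z<-n\}$. Applying it $D$ times gives $V(D,D+m)\ge1/I_m(Z)$ for $m\ge1$. The case $m<1$ follows by monotonicity in $R$.

Next, take a single bounded, centered $\phi\neq0$. By (2) and (5), $\kappa_n(\phi)\ge(\mathbb E[\phi Z])^2/I_n(\phi)$. Such $\phi$ are dense among centered functions in $L^2$, and $I_n$ is continuous. Therefore, for any $Z$,

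$$\sup_\phi\kappa_n(\phi)\ge U_n\qquad(n\ge2). \tag{15}$$

Take $n=m+1$ and apply Lemma 5 a further $D-1$ times. This gives $V(D,R)\ge U_{m+1}$. The upper bound in (14) is (a). ∎

Both sides of (14) depend on $D$ and $R$ only through $R-D$.

### B. Three Regimes

For bounded $Z$, the squared dual quantization error [12] is

$$\Delta_R=\inf\{\mathbb E(h-Z)^2:\ h\text{ randomized and }R\text{-valued},\ \mathbb E[h\mid x]=Z\}.$$

It is finite for $R\ge2$, by randomized rounding to two points that enclose the range of $Z$.

**Theorem 3.** We have $U_2=\Lambda^2$. For $D\ge1$ and $R\ge2$, the following hold.

(a) If $Z$ is bounded, then $\sup_DV(D,R)=1+\Delta_R$.

(b) If $Z$ is unbounded and $\Lambda<\infty$, then $V(D,R)\le\Lambda^2$ for $D\le R-2$, and $V(D,R)=\infty$ for $D\ge R-1$.

(c) If $\Lambda=\infty$, then $V(D,R)=\infty$.

*Proof.* For centered $y\in L^2$, equation (2) and Fubini's theorem give

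$$I_2(y)=\sup_{0<\Pr(A)<1}\frac{(\mathbb E[y1_A])^2}{\Pr(A)(1-\Pr(A))},\qquad \mathbb E[yZ]=\int\mathbb E[y1_{\{Z>z\}}]\,dz. \tag{16}$$

Thus $|\mathbb E[yZ]|\le\Lambda\sqrt{I_2(y)}$, and $U_2\le\Lambda^2$.

For the reverse inequality, write $Z=F^{-1}(W)$ with $W$ uniform, which is possible on an atomless space. Put

$$\psi_n(u)=\min\{\sqrt{u(1-u)},\,nu,\,n(1-u)\},\qquad y=-\psi_n'(W).$$

The function $\psi_n$ is concave and symmetric about $1/2$. Hence $y$ is bounded, centered and nondecreasing in $W$, and $|\mathbb E[y1_A]|\le\psi_n(\Pr(A))$ for every $A$. It follows that $I_2(y)\le1$. Also, $\mathbb E[yZ]=\int\psi_n(F(z))\,dz$, which increases to $\Lambda$. So $U_2=\Lambda^2$.

Part (b) now follows from Theorem 2. For (c), each cell contributes at most $I_2(y)$ to $\|\mathbb E[y\mid Q]\|^2$. Therefore $I_R\le RI_2$ on centered functions, and $U_R\ge\Lambda^2/R=\infty$. Apply (15), adding redundant parameters if $D>1$.

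For (a), any $h$ with $\mathbb E[h\mid x]=Z$ is feasible in (3) for every orthogonal attack, and $\mathbb Eh^2=1+\mathbb E(h-Z)^2$. This proves the upper bound.

Conversely, let $\phi_1,\phi_2,\dots$ be bounded functions that are dense in $L^2$, and let $C_0>\sup_DV(D,R)$. Choose $h_D$ feasible for $(\phi_1,\dots,\phi_D)$ with $\mathbb Eh_D^2\le C_0$. By (5), $h_D\to Z$ weakly. Lemma 4 gives a randomized $R$-valued $h$ with $\mathbb E[h\mid x]=Z$ and $\mathbb Eh^2\le C_0$. Hence $1+\Delta_R\le C_0$. ∎

In regime (b), the bound $\Lambda^2$ is independent of the dimension and holds up to $D=R-2$. One further attack parameter removes every bound.

### C. The Sharp Constant

**Theorem 4.** Suppose that $Z$ is unbounded, has a density $f_Z$, and satisfies $\mathbb E|Z|^{2+2a}<\infty$ for some $a>0$. As $R-D\to\infty$, uniformly in $D\ge0$,

$$V(D,R)=1+\frac{C+o(1)}{(R-D)^2},\qquad C=\frac1{12}\Big(\int f_Z^{1/3}\Big)^3 .$$

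*Proof.* Let $m=R-D$. Under the density and moment assumptions, Zador's theorem [16, Thm. 6.2] states that $m^2e_m(Z)^2\to C$. By Theorem 2, or directly when $D=0$,

$$1+e_m(Z)^2\le 1/I_m(Z)\le V(D,R)\le U_m .$$

It remains to show that $\limsup m^2(U_m-1)\le C$.

Suppose that $h_u$, $0\le u\le1$, are $m$-valued and that $\int_0^1h_u\,du=Z$. By (2), $|\mathbb E[yZ]|\le\sqrt{I_m(y)}\int_0^1\|h_u\|\,du$. Hence

$$U_m\le1+\int_0^1\mathbb E(h_u-Z)^2\,du. \tag{17}$$

We construct such a family separately on $[-L,L]$ and on the two tails.

Divide $[-L,L]$ into $k$ intervals. Let $\lambda>0$ be constant on each, with $\int_{-L}^L\lambda=1$. On each interval, use subtractive dithering with step $\ell=1/(n\lambda)$:

$$h_u=\ell\big(\lfloor Z/\ell+u\rfloor+\tfrac12-u\big).$$

Averaged over $u$, the error has mean zero and mean square $\ell^2/12$. For each $u$, this uses at most $n+2k$ values in total.

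For $Z>L$, put $G(z)=1-(L/z)^a$ and $\chi=(G^{-1})'$, which is positive and increasing on $[0,1)$. Set

$$h_u=L+\frac1{n'}\sum_{i\ge0:\ (i+u)/n'\le G(Z)}\chi\Big(\frac{i+u}{n'}\Big).$$

This uses at most $n'+1$ values, and its average over $u$ is $L+\int_0^{G(Z)}\chi=Z$.

Each superlevel set of $\chi1_{[0,G(Z)]}$ is an interval. The number of points $(i+u)/n'$ in it differs from $n'$ times its length by at most one. Integrating over the levels gives

$$|h_u-Z|\le\frac{\chi(G(Z))}{n'}=\frac{Z^{1+a}}{aL^an'}.$$

Treat $Z<-L$ symmetrically.

Fix $0<\epsilon<1/2$. Take $n'=\lceil\epsilon m\rceil$ and $n=m-2k-2n'-2$. Then (17) yields

$$\limsup_m m^2(U_m-1)\le\frac{\int_{-L}^Lf_Z\lambda^{-2}}{12(1-2\epsilon)^2}+\frac{\mathbb E|Z|^{2+2a}}{(\epsilon aL^a)^2}.$$

Let $\bar f$ be the average of $f_Z$ on each interval, and choose $\lambda$ proportional to $(\bar f+\xi)^{1/3}$ with $\xi>0$. Then

$$\int_{-L}^Lf_Z\lambda^{-2}\le\Big(\int_{-L}^L(\bar f+\xi)^{1/3}\Big)^3 .$$

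As the mesh and $\xi$ tend to zero, $\bar f+\xi\to f_Z$ in $L^1[-L,L]$, so the right side has a limit of at most $12C$. Finally let $L\to\infty$ and then $\epsilon\to0$. ∎

Under these assumptions, an $R$-level sensor facing the worst orthogonal attack has the same leading loss as an unattacked sensor with $R-D$ levels. This holds even when $D/R\to1$.

### D. Vector Parameters

Let $\boldsymbol\theta\in\mathbb R^{D_\theta}$. Suppose that the reference model has score $\mathbf s$ and nonsingular FIM $\mathbf J$, and put $\mathbf Z=\mathbf J^{-1}\mathbf s$. Define $\Lambda_i$ from the law of $Z_i$ as above. An attack is now orthogonal if it passes through the reference model and $\mathbb E[\mathbf s\mathbf t^T]=\mathbf 0$.

**Theorem 5.** Suppose that $\mathbf Z$ is unbounded and every $\Lambda_i$ is finite. Then

$$\sup_{\text{orthogonal attacks of dimension }D}\ \ \inf_{R\text{-level }Q}\ \operatorname{tr}\mathrm{CRB}(\boldsymbol\theta)$$

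is finite if and only if $R-1\ge D+D_\theta$.

*Proof.* Apply the derivation of (3) to each coordinate. The inner infimum equals the infimum of $\mathbb E|\mathbf h|^2$ over $R$-valued vectors $\mathbf h$ with $\mathbb E[\mathbf h\mathbf s^T]=\mathbf I$ and $\mathbb E[\mathbf h\mathbf t^T]=\mathbf 0$. These constraints say that $\mathbf h-\mathbf Z$ is orthogonal to all the scores. Requiring $\mathbb E\mathbf h=\mathbf 0$ does not change the infimum.

For necessity, use (4) with $\boldsymbol\theta'=\boldsymbol\theta-\mathbb E[\mathbf Z\boldsymbol\phi^T]\boldsymbol\tau$. Constraint (5) becomes $\mathbb E[\mathbf h\boldsymbol\phi^T]=\mathbb E[\mathbf Z\boldsymbol\phi^T]$, and the proofs of Lemmas 4 and 5 apply to vectors without change. A centered $D_\theta$-valued vector lies almost surely in a proper subspace, so it cannot satisfy $\mathbb E[\mathbf h\mathbf s^T]=\mathbf I$. Apply Lemma 5 $D$ times, using tail events of an unbounded coordinate of $\mathbf Z$. The supremum is then infinite for $R=D+D_\theta$, and hence for every smaller $R$.

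For sufficiency, let the entries of $\mathbf y\in\mathbb R^k$ be a basis of the span of the scores, so that $k\le D+D_\theta$. The vectors

$$\mathbf v_A=\frac{\mathbb E[\mathbf y1_A]}{\sqrt{\Pr(A)(1-\Pr(A))}}$$

form a bounded set that spans $\mathbb R^k$. As in Auerbach's lemma, choose $A_1,\dots,A_k$ for which $|\det(\mathbf v_{A_1},\dots,\mathbf v_{A_k})|$ is at least half its supremum. Taking complements if necessary, assume that $P_l=\Pr(A_l)\le1/2$.

By Cramer's rule, every $\mathbf v_A$ has coefficients of modulus at most 2 in this basis. Thus (16) gives $\mathbb E[\mathbf yZ_i]=\sum_l\gamma_{il}\mathbf v_{A_l}$ with $|\gamma_{il}|\le2\Lambda_i$. Draw $l$ uniformly from $\{1,\dots,k\}$, independently of $x$, and put

$$h_i=\frac{k\gamma_{il}1_{A_l}}{\sqrt{P_l(1-P_l)}}.$$

The vector $\mathbf h$ is $(k+1)$-valued. It satisfies $\mathbb E[\mathbf yh_i]=\mathbb E[\mathbf yZ_i]$ and $\mathbb E|\mathbf h|^2\le8k^2\sum_i\Lambda_i^2$. Lemma 1 completes the proof. ∎

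The count in Theorem 5 is the one that [2] shows to be necessary for a nonsingular joint FIM. Under the stated tail assumptions, it is necessary and sufficient for a bound on the desired parameter that is uniform over orthogonal attacks.

### E. Discussion

The attacks of Section II also show that the level count in Theorem 1 is optimal.

**Corollary 1.** Consider one sensor with $f=\mathcal N(\theta,1)$. For every $R\ge2$ and $D\ge1$, there is an attack of dimension $D$ for which the supremum of $J(Q)$ over $(R+D-1)$-level quantizers is strictly below the value $\bar J$ for $R$ levels.

*Proof.* Here $s=Z$ is standard normal, and $I_R(Z)>I_{R-1}(Z)$. Let $\epsilon$ be one third of this gap. Take $\phi_i=1_{\{n_i<Z\le n_i+1\}}$ with integers $n_1<\dots<n_D$. By Lemma 5, these can be chosen, with $n_1$ arbitrarily large, so that every $(R+D-1)$-level quantizer has $J(Q)\le I_{R-1}(Z)+\epsilon$.

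Let $\tilde\phi_i$ be $\phi_i$ standardized to mean zero and variance one. Every $s_{\mathbf b}$ has the form

$$Z+\sum_i\beta_i\big(\tilde\phi_i-\mathbb E[\tilde\phi_iZ]Z\big).$$

As $n_1\to\infty$, the $\tilde\phi_i$ tend weakly to zero and their pairwise correlations tend to zero. Take $n_1$ large. If $\max_i|\beta_i|\ge2$, use the corresponding $\tilde\phi_i$ as $h$ in (2) to obtain $I_R(s_{\mathbf b})\ge1$. Otherwise, use a fixed optimal $R$-valued approximation of $Z$ to obtain $I_R(s_{\mathbf b})\ge I_R(Z)-\epsilon$. Hence $\bar J\ge I_R(Z)-\epsilon$. ∎

For $R\geq 2$, an infinite value of $V(D,R)$ is never attained by a single attack.

**Corollary 2.** Every finite-dimensional attack with $J_\infty>0$ has $\kappa_2<\infty$.

*Proof.* The continuous linear map $\mu\mapsto(\mathbb E\mu,\mathbb E[\mu Z],\mathbb E[\mu\mathbf t])$ has finite-dimensional range. Its restriction to the dense subspace of bounded functions has the same range. Some bounded $\mu$ therefore has the same image as $Z$. Let $h=\pm\|\mu\|_\infty$ be randomized so that $\mathbb E[h\mid x]=\mu$. Then $h$ is feasible in (3). ∎

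So an attack that makes every binary quantizer useless at the operating point already makes the analog data useless there.

These conclusions are local. The favorable quantizers may depend on the operating point, and their regions need not be intervals. This is the right comparison for a guarantee that must cover every quantizer. We do not claim that one quantizer attains the bounds at all parameter values, or that threshold quantizers attain them.

## V. Numerical Results

We evaluate the theorems for a location parameter in three kinds of noise.

*Gaussian noise.* Here $Z$ is standard normal, $I_2(Z)=2/\pi$ and $C=\sqrt3\pi/2\approx2.72$. Numerical integration gives $\Lambda^2\approx2.61$. For every $D$,

$$V(D,D+1)=\infty,\qquad \pi/2\le V(D,D+2)\le\Lambda^2 .$$

The simulations in [1] use 4-bit quantizers, so $R=16$. With that many levels, an orthogonal attack with 14 parameters can guarantee a factor of at most about 2.61. With 15 parameters it can guarantee any prescribed finite factor.

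*Logistic noise.* Here $Z$ is uniform on $[-\sqrt3,\sqrt3]$. The squared dual quantization error of the uniform law on $[0,1]$ is $1/(6(R-1)^2)$ [12, Thm. 2(c)]. Hence

$$V(0,R)=1+\frac1{R^2-1},\qquad \sup_DV(D,R)=1+\frac2{(R-1)^2}.$$

Against one bit, no orthogonal attack of any finite dimension guarantees a factor above 3.

*Laplace noise.* Here $Z=\pm1$, so $V(D,R)=1$ for all $D$ and all $R\ge2$.

## VI. Conclusion

When quantization regions are arbitrary and optimized at the operating point, $D$ attack parameters cost an attacked group at most $D$ levels relative to time-varying quantization. This count is sharp. For one sensor under orthogonal attacks, the guaranteed degradation depends on the tails of the score. Bounded scores give a bound valid for every attack dimension. Unbounded scores with a finite moment of order above two give a threshold at $D=R-1$. If they also have a density, the leading loss is that of an unattacked sensor with $R-D$ levels.
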